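# Near-Optimal Cost-Efficient Worker Recruitment on Planar Road Networks and in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Cost-efficient Worker Recruitment Problem (CWRP) of Wang and Wu, workers of different quality make round trips that together cover all task locations. The goal is to maximize the total quality divided by the total travel length. We give a randomized polynomial-time approximation scheme for the CWRP on edge-weighted planar graphs and in metrics of fixed doubling dimension. The number of workers and the ratio between their qualities are unrestricted, and workers have no load limits. Qualities may also depend on the task, provided that the workers form a fixed number of classes, each ranked the same way on every task. More strongly, given a travel budget, the algorithm matches the best quality attainable within that budget and exceeds the budget by a factor of at most $1+\epsilon$. The main tool is a structure theorem: after a small increase in length, any set of tours can be assembled from pieces that meet at a constant number of points. The locations served by each piece form a set from a polynomial-size random family, which is sampled without knowing the tours.**

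***Index Terms*—Spatial crowdsourcing, worker recruitment, approximation scheme, planar graph, doubling metric.**

## I. Introduction

A spatial crowdsourcing platform pays for travel and receives data whose value depends on who collects it. Wang and Wu [1] modeled this trade-off as the CWRP: cover every task while maximizing the quality obtained per unit of travel. Their distances are shortest-path distances, such as those of a city map.

For two-dimensional instances, they assign tasks by a minimum spanning forest and then optimize each tour separately. Their analysis loses a factor $\rho$, the largest ratio between two workers' qualities. The method can also lose a constant factor when all qualities are equal. Place many workers evenly on a circle that is densely covered with tasks. The forest gives each worker a nearly straight arc, which must be walked twice, whereas one worker could go around once. So the $1-\epsilon$ bound stated in [1, Theorem 3] does not hold for that method. The assignment and the tours must be chosen together.

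On road networks, the standard approximation schemes do not make this choice. They compute a backbone that reaches all relevant locations and incur an error proportional to its length. In the CWRP, poor workers may cover all tasks almost for free, while a good worker should visit a small, unknown part of the city. A backbone through every location that this worker might visit can be far longer than the optimum. Methods that need no backbone are known, but outside Euclidean space they lead to quasi-polynomial time.

We overcome this obstacle. Our contributions are as follows.

- We give a randomized polynomial-time $(1-\epsilon)$-approximation for the CWRP on planar graphs and in metrics of fixed doubling dimension. The guarantee does not depend on $\rho$.
- The scheme approximates the whole quality-length trade-off with no loss in quality. It allows task-dependent qualities for a fixed number of ranked worker classes.
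- We prove a structure theorem for both topologies whose error is proportional to the length of the unknown tours themselves.

## II. Related Works

*a) Multi-depot routing:* With equal qualities, the CWRP is the multi-depot traveling salesman problem (TSP). In general metrics, Deppert, Kaul and Mnich [2] obtain ratio $3/2+\epsilon$ in time exponential in the number of depots. Zhao, Liu and Xiao [3] obtain $1+1/\sqrt2$ in polynomial time. Neither result involves qualities.

*b) Approximation schemes:* Arora [4] treats the Euclidean TSP and the $k$-TSP, in which a tour must visit $k$ points of its choice. Polynomial-time schemes exist for the TSP [5] and the prize-collecting TSP [6] in doubling metrics, and for prize-collecting problems on planar graphs [7]. A prize-collecting scheme may err by an $\epsilon$ fraction of the uncollected prizes, so it does not approximate a ratio. Embeddings into polylogarithmic treewidth [8, 9] avoid that error but lead to quasi-polynomial dynamic programs. The quota-routing scheme of Ren and Salavatipour [10] for doubling metrics is also quasi-polynomial. We know of no published polynomial-time scheme for the CWRP in either topology.

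*c) Borrowed techniques:* Patching tours along a random boundary follows [4]. Separating sparse from dense regions, and letting a dynamic program choose among random radii, follow [5]. In [5] the algorithm must locate the dense regions, whereas here they occur only in the analysis. We measure density by a discrete form of Hausdorff content. For planar graphs we also use shortest-path separators [11, 12] and the decompositions of [13, 14].

## III. Problem Statement

### A. Network Model

The network is a connected graph $\Gamma$ on a point set $V$, with positive edge lengths and shortest-path distance $d$. We consider two topologies.

- *Planar:* $\Gamma$ is planar.
- *Doubling:* every ball can be covered by $2^\kappa$ balls of half its radius, for a fixed $\kappa$. Here we take $\Gamma$ to be complete.

There are $n$ workers and $m$ tasks, and $N=|V|+n+m$. Worker $k$ starts at $p_k\in V$, task $i$ lies at $l_i\in V$, and worker $k$ earns quality $q_{ki}\ge0$ on task $i$. Locations may coincide.

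The workers are divided into $\tau$ *ranked classes*: of any two workers in one class, one is at least as good as the other on every task. The heterogeneous model of [1] has $q_{ki}=q_k$, so $\tau=1$. As another example, there may be $\tau$ sensor types with arbitrary task-dependent values, multiplied by an individual skill factor.

### B. Problem Formulation

A *policy* assigns every task to one worker and gives each recruited worker a round trip through its tasks. Its *quality* is the sum of the earned qualities. Its *length* is the sum of the trip lengths. The CWRP maximizes quality divided by length, and we assume that every policy has positive length.

**Theorem 1.** *Fix $\epsilon\in(0,1]$ and $\tau$. In the planar and doubling topologies, there are randomized polynomial-time algorithms that do the following with probability at least $1/2$.*

*(a) Given $L$ such that some policy has length at most $L$, find a policy of length at most $(1+\epsilon)L$ whose quality is at least that of every policy of length at most $L$.*

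*(b) Find a policy whose quality-cost ratio is at least $1-\epsilon$ times the optimum.*

Repetition increases the success probability. Part (a) includes the $k$-TSP: use one worker of quality 1, and place a worker of quality 0 at every task.

### C. Hardness Analysis

With one worker the CWRP is the TSP. It is therefore NP-hard in both topologies, and it has no approximation scheme in general metrics unless P = NP.

Part (a) also needs some restriction on the qualities. Put all workers at one point and all tasks at another, with arbitrary qualities in $\{0,1\}$. Reaching quality $m$ at minimum length is then Set Cover.

### D. Plans and Rounding

We use multigraphs made of edges of $\Gamma$, each edge colored by a worker class. Degrees and connectivity are always taken separately in each color. We write $c(H)$ for the total length of $H$.

A *plan* is such a multigraph with all degrees even. A task may use any worker to whose start it is connected in that worker's color, and it earns the best available quality. A plan is feasible if every task has an available worker.

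Every policy gives a feasible plan with no larger length and no smaller quality. The converse also holds: in each component of each color, the top-ranked worker follows an Euler tour.

Put $\delta=\epsilon/(60\tau)$. We round distances to integers in a unit $\sigma$.

*Planar topology.* Let $\sigma=\delta L/(2\tau|E(\Gamma)|)$. Replace each length $w$ by $\min\{\lfloor w/\sigma\rfloor+1,\lceil3L/\sigma\rceil\}$. A plan needs each edge at most twice per color, so rounding adds at most $\delta L/\sigma$. Then triangulate $\Gamma$, giving each new edge the distance between its ends.

*Doubling topology.* Let $\sigma=\delta L/(3N)$. Move all points to a $\sigma$-net and round distances up to whole units. A policy has at most $N$ hops, and each changes by at most $3\sigma$. Group the points that are joined by chains of hops of length at most $2L$, and number the groups. Set the distance between groups $a\ne b$ to $|a-b|\lceil3NL/\sigma\rceil$. The doubling dimension remains $O(\kappa+1)$.

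In both cases, nonzero distances are now integers between 1 and $(N/\delta)^{O(1)}$. The best policy within budget $L$ gives a plan $H^*$ with $c(H^*)\le(1+\delta)L/\sigma$. A feasible plan $H$ with $c(H)<3L/\sigma$ uses no capped or inter-group edge. It therefore gives an original policy of length at most $\sigma c(H)+\delta L$.

## IV. Dynamic Programming

### A. Fragments and Assemblies

A *fragment* is a triple $(H,S,I)$. Here $H$ is a colored multigraph, $S\subseteq V$ is a set of *terminals*, and $I\subseteq V$ is a set of *ports* that contains every odd vertex of $H$. The fragment is responsible for the tasks and workers located in $S$. Terminals and ports may be isolated, and the edges of $H$ need not stay inside $S$. To *glue* graphs, take disjoint copies and identify equal ports.

An *assembly* is a rooted binary tree in which each node has a terminal set, a port set and a graph, subject to the following rules.

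- Each leaf is a fragment with at most one terminal.
- The terminal set of an internal node is the disjoint union of those of its children. Its graph is obtained by gluing their graphs.
- The ports of an internal node are chosen among those of its children and include all its odd vertices.
- The root has terminal set $V$ and no ports.

A terminal always refers to its copy in the leaf responsible for it. The length, feasibility and quality of an assembly are those of its root graph.

**Theorem 2.** *In either topology there is a constant $r$, depending only on $\epsilon$, $\tau$ and $\kappa$, with the following property. One can sample in polynomial time a family $\mathcal S$ of subsets of $V$ such that, for every fixed plan $H^*$, with probability at least $1/2$ there is an assembly in which*

1. *every node has its terminal set in $\mathcal S$ and at most $2r$ ports;*
2. *terminals connected in $H^*$ are connected in the same color;*
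3. *the length is at most $(1+28\tau\delta)\,c(H^*)$.*

Sections V and VI prove this theorem. We first show how to optimize over such assemblies.

### B. The Algorithm

**Lemma 1.** *Suppose that all odd vertices of a one-color multigraph $H$ lie in $W$. Then there is a multigraph with at most $3|W|$ edges, each standing for a shortest path, that is no longer than $H$, has the same odd vertices, and connects the same pairs in $W$.*

*Proof.* Take a minimal subforest $F$ with the same connectivity on $W$, and shortcut its degree-two vertices outside $W$. At most $2|W|$ vertices and $2|W|$ edges remain. The odd vertices of $H-F$ are among these vertices. Decompose $H-F$ into cycles and at most $|W|$ paths that pair its odd vertices. Delete the cycles and shortcut the paths. □

A *state* records a set $S\in\mathcal S$, a set $I$ of at most $2r$ ports, and an integer length of at most $(1+28\tau\delta)(1+\delta)L/\sigma$. For each color, it also records the odd ports and a partition of $I$ into connected *blocks*.

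Each block has a *label*, which is a worker of that color or "none". The label is a promise that the block will be connected to that worker's start. The block is *flagged* if the promise is already fulfilled. For each state, the table stores the best quality found for the tasks in $S$.

**Algorithm 1** Assembly search

1. *Leaves.* Enumerate the fragments with $|S|\le1$, $|I|\le2r$, and at most $3(2r+1)$ shortest-path edges per color. Label their components in all ways. A component may be flagged if it contains its worker's start. A component without a port must be flagged or labeled "none". Each task at the terminal earns the best quality among the labels of the terminal's $\tau$ components. Discard the entry if a task has no worker.
2. *Merges.* Combine two entries whose terminal sets are disjoint and have their union in $\mathcal S$. Add lengths, parities and qualities. Blocks that share a port must have equal labels; they are united and keep any flag. Then drop any chosen ports that are even in all colors, so that at most $2r$ remain. A block that loses its last port must be flagged or labeled "none".
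3. Return the best entry with $S=V$ and $I=\emptyset$.

**Theorem 3.** *Algorithm 1 returns a feasible plan within the length bound. Its quality is at least that of every feasible assembly within this bound that satisfies condition 1 of Theorem 2, provided that one exists.*

*Proof.* For any entry, consider the sum of its leaf graphs. By induction, each credited task is connected either to its worker's start or to a block labeled with that worker. At the root no ports remain, so all degrees are even and all promises are fulfilled.

Conversely, take an assembly. Label each component of its root graph by the top-ranked worker of that color at its terminals. Simplify each leaf by Lemma 1, with $W=S\cup I$, and set each flag in the leaf responsible for the worker. A block loses its last port only when its component is complete, so every merge in the assembly is allowed. □

The time complexity is as follows. There are $|\mathcal S|N^{O(\tau r)}$ states. Process the sets $S$ by increasing size. Merges with terminal-free entries only copy quality values, so closing the table under them is a reachability computation. The total time is $|\mathcal S|^2N^{O(\tau r)}$.

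*Proof of Theorem 1.* By Theorems 2 and 3, with probability at least $1/2$ we find a policy with at least the quality of $H^*$. Its length is at most
$$(1+28\tau\delta)(1+\delta)L+\delta L\le(1+\epsilon)L.$$
This proves (a). For (b), run (a) with accuracy $\epsilon/2$, letting $L$ grow by factors of $1+\epsilon/2$ from the smallest nonzero distance until it exceeds $N\operatorname{diam}V$. One value is at least the length of an optimal policy and at most $1+\epsilon/2$ times that length. The best output is therefore within a factor $(1+\epsilon/2)^{-2}\ge1-\epsilon$ of the optimum. □

## V. Doubling Topology

We decompose $(H^*,V,\emptyset)$ recursively. The scales are $R_1,R_2,\dots,R_h$, where $R_1$ is the least power of two that is at least $\operatorname{diam}V$ and $R_{t+1}=R_t/2$. The construction knows $H^*$ and is used only in the analysis. We state it so that Section VI can reuse it.

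### A. Random Partitions

There are constants $D$ and $\alpha$ with the following property.

**(P)** For every $R$, one can compute sets $V_1,\dots,V_D$ covering $V$. Each $V_a$ is a union of *cells* that have diameter at most $\alpha R$ and are pairwise more than $4R$ apart.

To obtain them, take an $R$-net and divide it into $D=2^{O(\kappa+1)}$ subsets, each with pairwise distances above $6R$. The cells are the Voronoi cells of the net.

For $\xi\in[0,1]$, define a partition $\mathcal P(R,\xi)$ of $V$. Each point $v$ takes the first $a$ with $d(v,V_a)\le\xi R$ and joins the unique cell of $V_a$ within distance $R$. Then:

- every part has diameter at most $(\alpha+2)R$;
- a set of diameter at most $2R$ meets at most $D$ parts;
- for uniform $\xi$, a set $U$ meets several parts with probability at most $D\operatorname{diam}(U)/R$.

The last property holds because each function $d(\cdot,V_a)$ varies by at most $\operatorname{diam}U$ on $U$. Only $\lfloor\xi R\rfloor$ matters, so $\log_2R_1$ random bits suffice for $\xi$.

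Choose $h=O(\log(N/\delta))$ with $(\alpha+2)R_h<1$, so that the parts at the last scale are single points. Put $\gamma=4(\alpha+3)$ and $g=\lceil\log_2\gamma\rceil$.

The *span* of a fragment consists of its ports and the ends of its edges. We maintain the following invariant. A fragment arrives at scale $R$ with a span of diameter at most $\gamma R/2$, and it is split with a span of diameter at most $\gamma R$. The difference is needed only in Section VI.

### B. Density and Patches

For a fragment at scale $R$, let $s_j=2^{-j}R$. A *$j$-cover* is a family of point sets such that the two ends of every edge lie in a common set. Each set must either have diameter at most $s_j$ or consist of the two ends of an edge. Let $\Phi_j$ be the least total diameter of a $j$-cover. The fragment is *$j$-dense* if $\Phi_j\ge2\gamma R$.

Let $F$ be a forest whose edges stand for shortest paths, with one root in each tree. In each color, we can take every edge of $F$ once or twice so that the non-root vertices get any prescribed parities, by deciding from the leaves upward. We call the result, expanded into edges of $\Gamma$, a *patch on $F$*. Its length is at most $2\tau c(F)$.

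Choose $j_0\ge1$ such that
$$64D^2\sum_{j>j_0}(j+g)2^{-j}\le\delta. \tag{1}$$

### C. Splitting a Fragment

The recursion stops at fragments with at most one terminal. Consider any other fragment $(H,S,I)$ at scale $R$, and suppose that $|I|\le r$.

An edge is *cut* if its ends lie in different parts of $\mathcal P(R,\xi)$. Let $X$ be the set of ends of cut edges. Let $\nu_j$ be the least number of sets of diameter at most $s_j$ that cover $X$.

Every cut edge lies in a set of the optimal $j$-cover that meets several parts. Such a set either has diameter at most $s_j$ or has two points. Hence
$$\mathbb E\,\nu_j\le 2D\,\Phi_j/R. \tag{2}$$
There is also a constant $K\ge4D\gamma$, independent of $r$, such that
$$\mathbb E\,\nu_{j_0}\le K. \tag{3}$$
Indeed, $X$ has diameter at most $\gamma R$, so doubling bounds $\nu_{j_0}$ for every $\xi$. Properties (P) and (3) are our only uses of doubling.

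Let $j_1\ge j_0$ be least with $s_{j_1}<1$. Let $j^*$ be the largest $j\in[j_0,j_1]$ such that $j=j_0$ or the fragment is not $j$-dense. Then $\mathbb E\,\nu_{j^*}\le K$ by (2) and (3), and the fragment is $j$-dense for all $j^*<j\le j_1$.

Put $\eta=1/(16Dr)$ and $\theta=\delta\eta/2$. Call $\xi$ *good* for the fragment if

1. the ball of radius $\eta R$ around each port lies in one part;
2. $\nu_{j^*}\le8K$;
3. $\sum_{j^*<j\le j_1}\nu_js_j\le16D\sum_{j^*<j\le j_1}2^{-j}\Phi_j$.

Each condition fails with probability at most $1/8$, by a union bound or Markov's inequality. So a uniform $\xi$ is good with probability at least $1/2$.

Given a good $\xi$, we build a forest $F$ that joins every point of $X$ to a port in its own part.

*(a) Points near old ports.* Link each $x\in X\setminus I$ with $d(x,I)\le\theta R$ to its nearest port. By condition 1, this port is in the same part as $x$, and every cut edge at $x$ has length at least $\eta R/2=\theta R/\delta$. So these links cost at most $2\delta\,c(E_{\rm cut})$, where $E_{\rm cut}$ is the multiset of cut edges.

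*(b) Other points.* Make all remaining points of $X\setminus I$ active. For $j=j_1-1,\dots,j^*$, assign each active point to a set containing it in a cover that attains $\nu_j$. Among the active points with the same set and the same part, keep one. Link the others to it and deactivate them.

Before step $j$ there are at most $D\nu_{j+1}$ active points, so this step costs at most $D\nu_{j+1}s_j=2D\nu_{j+1}s_{j+1}$. At the end, at most $r_0=8DK$ points are active. They become *new ports*, and each is more than $\theta R$ away from $I$. By condition 3,
$$c(F)\le2\delta\,c(E_{\rm cut})+32D^2\sum_{j^*<j\le j_1}2^{-j}\Phi_j. \tag{4}$$

Let $I'$ consist of the old and new ports, and root the trees of $F$ at them. For each part $P$, take a patch $M_P$ on the links inside $P$ such that all odd vertices of $H[P]+M_P$ are ports. Replace the fragment by

- the *children* $(H[P]+M_P,\ S\cap P,\ I'\cap P)$, which move to scale $R/2$;
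- the *connector* $(E_{\rm cut}+\sum_PM_P,\ \emptyset,\ I')$, which is a leaf.

These graphs sum to $H+2\sum_PM_P$. Hence the connector is odd only at ports, and gluing restores the parities of $H$.

Gluing also preserves connectivity. For a cut edge $xy$, the children connect $x$ and $y$ to their respective ports, and the connector joins those two ports.

Every link has length at most $R$, so a child's span has diameter at most $(\alpha+3)R=\gamma R/4$. This is the invariant at scale $R/2$.

To obtain a binary tree, fix an order of the parts of each partition. Glue the children one at a time in that order, then glue the connector, and finally drop the new ports.

### D. Bounding the Ports

Ports are inherited through logarithmically many scales, but their separation prevents them from accumulating. Choose the constant $r$ such that
$$r\ge r_0\bigl(1+\log_2(32\gamma Dr/\delta)\bigr). \tag{5}$$
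This is possible because $r_0$ does not depend on $r$.

**Lemma 2.** *Every fragment other than a connector has at most $r$ ports.*

*Proof.* Use induction along the recursion, and consider a fragment at scale $R$. Group its ports by the step that created them. Each group has at most $r_0$ members.

Take any group other than the oldest, created at scale $R'>R$. Its members are more than $\theta R'$ away from the oldest group, so $\theta R'<\gamma R$. At most $\log_2(\gamma/\theta)$ scales satisfy this, and (5) gives the bound. □

Connectors and intermediate nodes thus have at most $r+r_0\le2r$ ports.

### E. Bounding the Length

Let $A$ be the total length of all patches, not counting the second copies placed in connectors. Put $W=c(H^*)+A$. Each edge counted in $W$ travels down a single branch of the recursion and is cut at most once. The assembly has length at most $c(H^*)+2A$.

An edge may belong to dense fragments at many scales. The next lemma shows that their densities still have a bounded sum.

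**Lemma 3.** *Let $\mathcal A$ be a set of $j$-dense fragments, containing at most one fragment per scale on any branch of the recursion. Then*
$$\sum_{G\in\mathcal A}\Phi_j(G)\le2(j+g)W.$$

*Proof.* Divide $\mathcal A$ into $j+g$ classes according to the scale index modulo $j+g$, and fix one class. Let $G$ be a member at scale $R$. Any member $G'$ below it has a scale $R'\le2^{-j-g}R$. The span of $G'$ therefore has diameter at most $\gamma R'\le2^{-j}R$, so it is allowed in a $j$-cover of $G$.

Cover $G$ by the spans of the highest members $G'$ below it, and cover individually the edges that are passed to none of them. Since $\gamma R'\le\Phi_j(G')/2$,
$$\Phi_j(G)\le\frac12\sum_{G'}\Phi_j(G')+c(\text{edges of $G$ passed to no }G').$$

Sum over the class. Each member occurs at most once as a $G'$. Each edge occurs at most once in the last term, namely for the lowest member that contains it. So the class total $\Sigma$ satisfies $\Sigma\le\Sigma/2+W$. □

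Summing (4), and using Lemma 3 and (1), the splitting patches have total length at most
$$2\tau(2\delta+\delta)W=6\tau\delta W. \tag{6}$$
We reserve a further $\tau\delta W$ for Section VI. Then $A\le7\tau\delta W$ gives $A\le14\tau\delta\,c(H^*)$, which is the length bound of Theorem 2.

### F. The Family of Terminal Sets

It remains to find good partitions without knowing $H^*$. Let $T=4h+\lceil8\ln(2N)\rceil$, and sample independent uniform numbers $\xi_1,\dots,\xi_T$.

For every $t\le h$, every sequence $a_1<\dots<a_t\le T$ and every $v\in V$, put into $\mathcal S$ all sets
$$P_1\cap\dots\cap P_{t-1}\cap Z.$$
Here $P_i$ is the part of $\mathcal P(R_i,\xi_{a_i})$ that contains $v$. The set $Z$ is either one part of $\mathcal P(R_t,\xi_{a_t})$ or the union of an initial segment of its parts. Include $V$ and $\emptyset$ as well. Then $|\mathcal S|=O(2^TN^2)$, which is polynomial.

*Proof of Theorem 2 for the doubling topology.* Let each fragment use the first good number after the one used by its parent. If no fragment runs out of numbers, all terminal sets lie in $\mathcal S$, and the other conditions have been shown above.

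Fix $v$ and follow the fragments responsible for it. The fragment that tests $\xi_a$ is determined by $H^*$ and $\xi_1,\dots,\xi_{a-1}$. So every test succeeds with conditional probability at least $1/2$, and at most $h$ successes are needed. By Hoeffding's inequality, the probability of running out is at most
$$\Pr[\mathrm{Bin}(T,1/2)<h]\le e^{-T/8}\le\frac1{2N}.$$
Every fragment that is split has a terminal, so a union bound over $v$ completes the proof. □

## VI. Planar Topology

A small ball in a planar graph may contain arbitrarily many well-separated points, so (3) can fail. We restore it by *thinning* a fragment before splitting it.

### A. Two Properties of Planar Graphs

The first property comes from the decomposition of Klein, Plotkin and Rao [13]; see [14] for this form. There are absolute constants $D$ and $\alpha$ such that, for every weighted planar graph and every $R$, one can compute $D$ partitions into parts of diameter at most $\alpha R$, with every ball of radius $4R$ inside a part of some partition. Shrinking each part to the points whose $4R$-ball it contains gives (P).

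The second property is classical [11, 12]. Fix a shortest-path tree of the triangulated graph $\Gamma$. The duals of the non-tree edges form a tree $\mathcal T$ on the faces, of maximum degree three. Give each face the *bag* consisting of the three tree paths from its corners to the root. These bags form a tree decomposition. In particular, the bags that meet any given path of $\Gamma$ form a connected subtree of $\mathcal T$.

Assign every point and every edge of $\Gamma$ to an incident face, called its *home*. A face is the home of at most three edges. For $Y\subseteq\mathcal T$, let $V(Y)$ be the set of points whose home is in $Y$.

### B. Thinning a Fragment

Every fragment now carries a *region*, which is one of the following:

- a single node of $\mathcal T$, which is its own *guard*;
- a component left by deleting at most two nodes of $\mathcal T$, whose *guards* are the adjacent deleted nodes.

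A region has at most three boundary edges in $\mathcal T$. The initial region is $\mathcal T$, and splitting does not change regions.

Let $\partial Y$ be the union of the bags of the guards of $Y$. It consists of at most six shortest paths. The tree decomposition gives the following fact.

**(Sep)** A path of $\Gamma$, possibly a single point, that meets both a bag in $Y$ and a bag outside $Y$ also meets $\partial Y$.

Put $j'=j_0+3$ and $\lambda=456\gamma(j'+g)/\delta$. Suppose that $(H,S,I)$, with $|S|\ge2$, arrives at scale $R$ with region $Y_0$. If $\Phi_{j'}\le\lambda R$, split it directly. Otherwise proceed as follows.

*(a) Place the weight on $\mathcal T$.* Take an optimal $j'$-cover. Anchor each set of diameter at most $s_{j'}$ at the home of one of its points. Every other set is an edge, which we anchor at its home. The weight of a set is its diameter.

*(b) Choose regions.* Root $\mathcal T$. Repeatedly mark a lowest node whose remaining subtree has weight above $\lambda R$, and discard that subtree. Also mark the guards of $Y_0$. Finally, close the marked set under lowest common ancestors, which at most doubles its size.

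Each unmarked component now has weight at most $\lambda R$ and at most two marked neighbors. The new regions are these components and the marked nodes. Each lies inside $Y_0$ or is disjoint from it. Their number is at most
$$6\Bigl(\frac{\Phi_{j'}}{\lambda R}+2\Bigr)+1\le\frac{19\,\Phi_{j'}}{\lambda R}. \tag{7}$$

*(c) Connect the boundaries to a hub.* Choose $o\in I$. If $I$ is empty, make any point $o$ of the span a new port. Let $I'=I\cup\{o\}$.

For a region $Y$, consider the points of the span that lie on $\partial Y$. On each of the six shortest paths, they occupy an interval of length at most $\gamma R/2$. Join them in order along each path, and join each interval to $o$. This yields a tree $F_Y$, rooted at $o$, of length at most $6\gamma R$.

*(d) Form the pieces.* Let $E_Y$ consist of the edges of $H$ whose home is in $Y$. An odd vertex of $E_Y$ that is not a port also has an edge in another region, so it lies in $F_Y$ by (Sep). Take a patch $M_Y$ on $F_Y$ that makes all non-ports even and has even degree at every port other than $o$. The *piece* for $Y$ is
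$$(E_Y+M_Y,\ S\cap V(Y),\ I'),$$
with region $Y$. Each piece with at least two terminals is then split at the same scale $R$.

Gluing the pieces restores the parities of $H$ at every port other than $o$, and hence also at $o$. It also preserves connectivity. Suppose that the edges at a point, or those edges and its terminal, are distributed over several pieces. By (Sep), the point lies in $F_Y$ for each of those pieces, so its copies are connected through $o$. After gluing, we drop $o$ if it was new.

Patch paths stay within $\gamma R/4$ of the old span, so each piece has a span of diameter at most $\gamma R$. Lemma 2 still holds, because thinning creates a port only when there is no older one.

**Lemma 4.** *Every fragment that is split at scale $R$ has $\Phi_{j_0}\le2\lambda R$.*

*Proof.* Without thinning, $\Phi_{j_0}\le\Phi_{j'}\le\lambda R$. So consider the piece for a region $Y$. Covering its patch edges individually costs at most $12\tau\gamma R$.

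If $Y$ is a marked node, then $E_Y$ consists of copies of at most three edges of $\Gamma$, which can be covered at cost at most $3\gamma R$.

Otherwise, keep the sets anchored in $Y$, whose total diameter is at most $\lambda R$. Any uncovered edge of $E_Y$ lies in a set of diameter at most $s_{j'}$ that is anchored outside $Y$. Apply (Sep) to a shortest path from one end of the edge to the point used for anchoring. It gives a point of $\partial Y$ within $s_{j'}$ of that end and within $2s_{j'}$ of the other.

On each of the six paths, the points obtained in this way occupy an interval of length at most $\gamma R/2+2s_{j'}$. Take an $s_{j'}$-net of them, and use the balls of radius $3s_{j'}$ around the net points. These balls cover all remaining edges and have diameter at most $6s_{j'}\le s_{j_0}$. Their total diameter is at most
$$6\Bigl(\frac{\gamma R}{2s_{j'}}+3\Bigr)6s_{j'}\le24\gamma R.$$
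Since $\lambda\ge36\tau\gamma$, the bound follows in both cases. □

### C. Performance Analysis

*Proof of Theorem 2 for the planar topology.* Lemma 4 and (2) give (3) with $K=4D\lambda$. So the splitting analysis of Section V applies.

By (7), thinning one fragment adds patches of length at most $228\tau\gamma\,\Phi_{j'}/\lambda$. A fragment that is thinned is $j'$-dense, and each branch has at most one such fragment per scale. By Lemma 3, all thinning patches together have length at most
$$\frac{456\tau\gamma(j'+g)}{\lambda}\,W=\tau\delta W.$$
This is the amount reserved after (6), so the length bound holds.

It remains to describe the terminal sets. Among fragments with terminals, regions are nested along each branch. So only the latest region is needed: the terminal set is $S_0\cap V(Y)$, where $S_0$ belongs to the family of Section V-F and $Y$ is the current region.

The regions inside $Y_0$ form a tree. Root this tree, and glue each piece to the completed branches below it, one branch at a time. Every intermediate union of regions is a subtree of $\mathcal T$. Its boundary edges belong to its top region or to $Y_0$, so there are at most six. The pieces outside $Y_0$ have no terminals and are glued last.

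We therefore take for $\mathcal S$ all sets $S_0\cap V(Y)$, where $Y$ is a subtree of $\mathcal T$ with at most six boundary edges. This enlarges the family by a factor of $O(N^7)$. Thinning uses no random numbers, so the probability bound is unchanged. □

The time complexity for fixed $\tau$ is as follows. In the planar topology, $j_0=O(\log(1/\delta))$, and (5) holds with $r=O(\delta^{-1}\log^2(1/\delta))$. The algorithm thus runs in time $N^{O(\epsilon^{-1}\log^2(2/\epsilon))}$, up to a factor polynomial in the input length. In the doubling topology with fixed $\kappa$, the exponent is polynomial in $1/\epsilon$.

## VII. Discussion

The ranking assumption makes it harmless to connect two tours of the same class, since the better worker can take over both. This fails for the two other extensions raised in [1], load limits and trips without a return, and our theorems do not cover them. We also make no claim about general metrics.

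The exponents are large, and we report no experiments. The result settles which accuracy is possible in polynomial time, but it does not give a practical algorithm. We do not know whether the dependence on $\epsilon$ can be removed from the exponent, or whether the family $\mathcal S$ can be constructed deterministically.

## VIII. Conclusion

For round trips without load limits, the CWRP has a randomized polynomial-time approximation scheme on planar graphs and in metrics of fixed doubling dimension. It allows arbitrary worker qualities, and task-dependent qualities for a fixed number of ranked classes. In these networks, the factor $\rho$ in the analysis of [1] can therefore be replaced by $1+\epsilon$.
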